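# Complex Matrix Decomposition with a Prime Number of Balanced Terms and a Low-Rank Remainder

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper is concerned with rank-one decompositions of a Hermitian positive semidefinite matrix $Z$ of rank $r$ in which given functions take equal values on the terms. Huang and Zhang [9] obtained such a decomposition for two Hermitian forms. We show that for any $m$ Hermitian forms and any prime $p\ge r$, the matrix $Z$ is a sum of $p$ matrices $z_jz_j^{\rm H}$ on which each form is constant, plus a positive semidefinite remainder of rank at most $\lfloor (m-1)/2\rfloor$. The common values are not prescribed. The bound is exact for $m=1,2,3,4,6$, and is within $\sqrt{2m}$ of the best possible for every $m$. The forms may be replaced by arbitrary continuous functions of $zz^{\rm H}$. We also show, for every $r$, that one of the two forms in the theorem of Huang and Zhang may be replaced by such a function, with exactly $r$ terms and no remainder.

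**Keywords:** matrix rank-one decomposition, Hermitian forms, Borsuk–Ulam theorem, quadratic optimization.

**MSC subject classification:** 15A23, 55M20, 90C20, 90C22.

## 1 Introduction

The purpose of this paper is to carry the rank-one decomposition of Huang and Zhang [9] from two Hermitian forms to any number of them. Extending the real result of Sturm and Zhang [11], they proved that a Hermitian positive semidefinite matrix of rank $r$ splits into $r$ rank-one terms on which two given forms take their average values. For $r\ge3$, Ai, Huang and Zhang [1] made a third form take its average on $r-2$ of the terms, leaving a remainder of rank two; see also Damm and Faßbender [6]. For four forms, [1] yields a single vector under an additional hypothesis. He, Jiang and Zhu [8] treat four forms over the quaternions.

A parallel line of work concerns arbitrary continuous functions. Yamabe and Yujobô [12] showed that one such function on a real sphere is constant on some orthonormal basis. Basu and Kundu [3] showed that $m$ functions on the sphere of $\mathbf C^r$ are constant on $p$ orthonormal vectors, provided that $p$ is an odd prime and $r\ge(\lfloor m/2\rfloor+1)(p-1)+1$. Read as a matrix decomposition, this leaves a remainder of rank at least $\lfloor m/2\rfloor(p-1)$.

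We show that for $m$ continuous functions of $zz^{\rm H}$, and any prime number $p\ge r$ of terms, a remainder of rank $\lfloor(m-1)/2\rfloor$ is enough. The coefficient $1/2$ is optimal already for Hermitian forms. For instance, if $r$ is prime, then any four forms can be made constant on $r$ terms with a remainder of rank at most one. The key is to search among square matrices of bounded corank rather than among unitary matrices. Accordingly, the vectors we obtain need not be linearly independent.

Three limitations should be stated. Unlike in [1, 6], the common values are not prescribed, and for $m\ge4$ they cannot be. We do not know whether the primality of $p$ can be dropped. Finally, our proofs give existence but no efficient algorithm.

We proceed as follows. Section 2 proves the decomposition theorem, and Section 3 bounds the remainder from below. Section 4 strengthens the theorem of [9] for every rank, prime or not, by replacing one form with a continuous function of $zz^{\rm H}$. Section 5 records a consequence for quadratic programming.

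**Notation.** We write $\mathcal H^n$ for the Hermitian matrices of order $n$, $\mathcal H^n_+$ for the positive semidefinite ones, and $A\bullet Z={\rm tr}\,AZ$. A function $g$ on $\mathbf C^n$ is *phase invariant* if $g(e^{\boldsymbol i\theta}z)=g(z)$ for all real $\theta$, that is, if it depends only on $zz^{\rm H}$. Every Hermitian form is phase invariant. Zero vectors are allowed in a decomposition. We use standard algebraic topology (see, e.g., [10]) and basic facts on semialgebraic sets [5].

## 2 A rank-one decomposition for any number of functions

Let $Z\in\mathcal H^n_+$ have rank $r$, and let $A,B\in\mathcal H^n$. Theorem 2.1 of [9] provides vectors with

$$Z=\sum_{j=1}^r z_jz_j^{\rm H},\qquad z_j^{\rm H}Az_j=\frac{A\bullet Z}{r},\quad z_j^{\rm H}Bz_j=\frac{B\bullet Z}{r},\quad j=1,\dots,r. \tag{1}$$

When the number of terms is prime, each further pair of functions costs at most one unit of rank.

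**Theorem 2.1** *Suppose that $Z\in\mathcal H^n_+$ has rank $r$, that $p\ge r$ is a prime, and that $g_1,\dots,g_m:\mathbf C^n\to\mathbf R$ are continuous and phase invariant, $m\ge1$. Then there is a decomposition*

$$Z=\sum_{j=1}^p z_jz_j^{\rm H}+R,\qquad R\succeq0,\qquad {\rm rank}\,R\le\left\lfloor\frac{m-1}{2}\right\rfloor,$$

*such that $g_k(z_1)=\cdots=g_k(z_p)$ for $k=1,\dots,m$.*

The proof uses the index method of Fadell and Husseini [7], and the Chern class of the regular representation as in [3]. The case $m\le2$ reduces to a property of the flag manifold, whose index is computed in [4], and is not claimed as new. The new part is the treatment of matrices of bounded corank.

**Proof.** Put $d=\lfloor(m-1)/2\rfloor$ and $q=p-1$. Write $Z=FF^{\rm H}$ with $F\in\mathbf C^{n\times p}$. If $d\ge q$, let every $z_j$ be the first column of $F$ divided by $\sqrt p$. The remainder then has rank at most $q\le d$. So assume $d\le p-2$. After adding a zero function if $m$ is odd, we regard $g=(g_k)$ as a map into $\mathbf R^{2d+2}=\mathbf C^{d+1}$.

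*Step 1: reduction to an equivariant map.* Let

$$\mathcal X_d=\{X\in\mathbf C^{p\times p}:{\rm rank}\,X\ge p-d\}.$$

The group $G=\mathbf Z/p$ acts on $\mathcal X_d$ by shifting the columns cyclically. This action is free, since a fixed matrix has rank at most one. The torus $T$ of diagonal unitary matrices acts by right multiplication.

For $X\in\mathcal X_d$, let $\sigma>0$ be its $(p-d)$th largest singular value, and set

$$\rho(X)=\big(\max\{XX^{\rm H},\sigma^2\}\big)^{-1/2}X,$$

where the maximum is applied to each eigenvalue of $XX^{\rm H}$. The map $\rho$ is continuous, and $\rho(XU)=\rho(X)U$ for unitary $U$. All singular values of $\rho(X)$ are at most one, and at least $p-d$ of them equal one. Let $z_1(X),\dots,z_p(X)$ be the columns of $F\rho(X)$. Then

$$Z-\sum_{j=1}^p z_j(X)z_j(X)^{\rm H}=F\big(I-\rho(X)\rho(X)^{\rm H}\big)F^{\rm H}$$

is positive semidefinite of rank at most $d$. It suffices to find $X$ for which the vectors $g(z_j(X))$ coincide.

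Suppose that there is no such $X$. Denote by $S_s$ the unit sphere in the space of complex $s\times p$ matrices each of whose rows sums to zero. It has dimension $2sq-1$, and $G$ acts freely on it by shifting columns. Normalizing the matrix with columns

$$g(z_j(X))-\frac1p\sum_{l=1}^p g(z_l(X)),\qquad j=1,\dots,p,$$

gives a continuous map $\varphi:\mathcal X_d\to S_{d+1}$. It is $G$-equivariant and, by phase invariance, $T$-invariant.

In the rest of this proof, cohomology has coefficients in $\mathbf Z/p$. Let $u$ generate $H^1(BG)$. Let $v\in H^2(BG)$ be the first Chern class of the line bundle $\lambda$ defined by a nontrivial character of $G$. We use the same letters for their pullbacks to quotients of free $G$-spaces. As $S_s/G$ is a lens space,

$$uv^{sq-1}\ \text{ generates }\ H^{2sq-1}(S_s/G)\cong\mathbf Z/p. \tag{2}$$

This includes $p=2$, where $v=u^2$.

*Step 2: the equivariant cohomology $H_T^*(\mathcal X_d)=H^*(ET\times_T\mathcal X_d)$ vanishes in odd degrees.* Call a space *even* if its odd cohomology vanishes. By the Serre spectral sequence, a bundle with an even fiber over an even, simply connected base is even.

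Let $\mathcal Y_c$ consist of the $p\times p$ matrices of rank exactly $p-c$, where $0\le c\le d$. Sending a matrix to its range makes $\mathcal Y_c$ a bundle over a complex Grassmannian, and $T$ preserves each fiber. By polar decomposition, the fiber retracts $T$-equivariantly onto the Stiefel manifold $U(c)\backslash U(p)$. Since $U(c)$ and $T$ have commuting free actions on $U(p)$,

$$ET\times_T\big(U(c)\backslash U(p)\big)\simeq EU(c)\times_{U(c)}\big(U(p)/T\big).$$

The right side is a bundle of flag manifolds over $BU(c)$, so it is even. Hence $ET\times_T\mathcal Y_c$ is even.

We have $\mathcal X_0=\mathcal Y_0$. For $c\ge1$, the set $\mathcal Y_c$ is a closed invariant complex submanifold of $\mathcal X_c$, with complex codimension $c^2$ and complement $\mathcal X_{c-1}$. The claim follows by induction from the exact Thom–Gysin sequence

$$H_T^{i-2c^2}(\mathcal Y_c)\longrightarrow H_T^i(\mathcal X_c)\longrightarrow H_T^i(\mathcal X_{c-1}).$$

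*Step 3: the existence of $\varphi$ implies*

$$uv^{(d+1)q-1}=0\quad\text{in }H^*(\mathcal X_d/G). \tag{3}$$

Put $i=2(d+1)q-1$. Being $T$-invariant, $\varphi$ factors through $ET\times_T\mathcal X_d$. Since $i$ is odd, Step 2 shows that $\varphi^*$ vanishes on $H^i(S_{d+1})$.

The transfer ${\rm trf}:H^i(S_{d+1})\to H^i(S_{d+1}/G)$ is an isomorphism. Indeed, both spaces are closed, connected, oriented $i$-manifolds, and the transfer is Poincaré dual to the induced map on $H_0$. Thus $uv^{(d+1)q-1}={\rm trf}\,\omega$ for some $\omega\in H^i(S_{d+1})$. Let $\bar\varphi$ be the induced map of quotients. Naturality of the transfer gives

$$\bar\varphi^*(uv^{(d+1)q-1})={\rm trf}(\varphi^*\omega)=0,$$

which is (3).

*Step 4: a relation on each rank stratum of $S_q$.* For $1\le c\le q$, let $\Sigma_c\subset S_q$ be the submanifold of matrices of rank $c$. We claim that

$$v^q=0\quad\text{in }H^*(\Sigma_c/G). \tag{4}$$

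The range of $X\in\Sigma_c$ is a subspace of $\mathbf C^q$ that does not change under $G$. These ranges form a complex vector bundle over $\Sigma_c/G$. Let $\mathcal P$ be its projectivization, whose points are pairs $([X],\ell)$ with $\ell$ a line in the range of $X$. Let $L$ be the tautological line bundle on $\mathcal P$, and put $x=c_1(L^*)$. Since $L$ is pulled back from $\mathbf{CP}^{q-1}$, we have $x^q=0$.

The linear map $a\mapsto X^{\rm H}a$ is injective on $\ell$. It takes values in $W=\{w\in\mathbf C^p:\sum_j w_j=0\}$ and depends equivariantly on $X$. As a representation of $G$, the space $W$ is the sum of the $q$ nontrivial characters. We thus obtain a nowhere vanishing section of

$$L^*\otimes(\lambda\oplus\lambda^2\oplus\cdots\oplus\lambda^q)$$

over $\mathcal P$. The top Chern class of this bundle is therefore zero. Modulo $p$, this reads

$$0=\prod_{j=1}^{p-1}(x+jv)=x^q-v^q=-v^q.$$

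By the Leray–Hirsch theorem, $H^*(\Sigma_c/G)\to H^*(\mathcal P)$ is injective. This proves (4).

*Step 5: the contradiction.* Let $\mathcal U\subset S_q$ be the open set of matrices of rank at least $q-d$. Appending a row of ones increases the rank by one, so it defines a $G$-map $\mathcal U\to\mathcal X_d$. By (3), the class $uv^{(d+1)q-1}$ vanishes on $\mathcal U/G$.

By (4), the class $v^q$ vanishes on an open tubular neighborhood of each $\Sigma_c/G$, for $c=1,\dots,q-d-1$. These neighborhoods and $\mathcal U/G$ cover $S_q/G$. If classes vanish on the respective members of a finite open cover, then their cup product vanishes. Consequently,

$$0=uv^{(d+1)q-1}\,(v^q)^{q-d-1}=uv^{q^2-1}\quad\text{in }H^*(S_q/G).$$

This contradicts (2) with $s=q$. $\square$

For Hermitian forms the common values can be estimated. Let $\|M\|_{(d)}$ denote the sum of the $d$ largest singular values of $M$, or of all of them if there are fewer than $d$.

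**Corollary 2.2** *Let $Z\in\mathcal H^n_+$ have rank $r$, let $p\ge r$ be a prime, and let $A_1,\dots,A_m\in\mathcal H^n$. Put $d=\lfloor(m-1)/2\rfloor$. Then $Z=\sum_{j=1}^p z_jz_j^{\rm H}+R$, with $R\succeq0$ of rank at most $d$, and for all $j,k$,*

$$z_j^{\rm H}A_kz_j=\frac{A_k\bullet(Z-R)}{p},\qquad |A_k\bullet R|\le\|Z^{1/2}A_kZ^{1/2}\|_{(d)}.$$

**Proof.** Apply Theorem 2.1 to $g_k(z)=z^{\rm H}A_kz$ and sum over $j$. Since $0\preceq R\preceq Z$, we may write $R=Z^{1/2}KZ^{1/2}$ with $0\preceq K\preceq I$ and ${\rm rank}\,K\le d$. The estimate follows from von Neumann's trace inequality. $\square$

If $r$ is prime we may take $p=r$. In general, the least prime $p\ge r$ is $r+O(r^{0.525})$ by [2]. One may also use a prime $p<r$, by first splitting off a positive semidefinite summand of rank $r-p$. The remainder then has rank at most $r-p+d$.

## 3 Lower bounds on the rank of the remainder

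We now show that the bound of Theorem 2.1 cannot be improved by much, even for Hermitian forms and however many terms are used.

**Proposition 3.1** *Let $r\ge m\ge1$. There are $A_1,\dots,A_m\in\mathcal H^r$ with the following property. If $I_r=\sum_{j=1}^N z_jz_j^{\rm H}+R$ for some $N$, and each $z_j^{\rm H}A_kz_j$ is independent of $j$, then*

$${\rm rank}\,R\ge\max\left\{\left\lfloor\frac m3\right\rfloor,\ \frac m2-\sqrt{2m}\right\}.$$

**Proof.** We may assume $m\ge3$, and it suffices to give one example for each bound. The matrix $R$ acts as the identity on vectors orthogonal to all $z_j$. Hence its rank is at least the codimension of their span.

For the first bound we repeat the standard Pauli example (see [6, Remark 16]). The forms

$$|a|^2-|b|^2,\qquad {\rm Re}\,\bar ab,\qquad {\rm Im}\,\bar ab$$

determine $(a,b)\in\mathbf C^2$ up to a phase. Place them on each of $\lfloor m/3\rfloor$ disjoint pairs of coordinates, and let any remaining forms be zero. On each pair, the projections of the $z_j$ lie in one line. The codimension is therefore at least $\lfloor m/3\rfloor$.

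For the second bound, put

$$\gamma=\sqrt{m/2},\qquad s=\lceil\gamma\rceil\ge2,\qquad h=\left\lfloor\frac{m(s-1)}{2s}+\frac12\right\rfloor.$$

Then $1\le h\le r$ and $s(2h-1)\le m(s-1)$. We claim that there are $m$ forms on $\mathbf C^h$ which are not simultaneously constant on any $s$ linearly independent vectors.

This is trivial if $s>h$. Otherwise, the tuples $(x_1x_1^{\rm H},\dots,x_sx_s^{\rm H})$, with the $x_j$ independent and $\|x_1\|=1$, form a manifold of dimension $s(2h-1)-1$. For each tuple, the $s-1$ matrices $x_jx_j^{\rm H}-x_1x_1^{\rm H}$ are linearly independent. The systems of $m$ forms that are constant on the tuple thus form a subspace of codimension $m(s-1)$ in $(\mathcal H^h)^m$. The union of these subspaces is semialgebraic, of dimension at most

$$mh^2-m(s-1)+s(2h-1)-1<mh^2.$$

This proves the claim.

Place such forms on the first $h$ coordinates. The projections of the $z_j$ to these coordinates span at most $s-1$ dimensions. Hence

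$${\rm rank}\,R\ge h-s+1>\frac m2-\left(\frac{\gamma^2}{s}+s\right)+\frac12\ge\frac m2-\sqrt{2m},$$

because $\gamma^2/s+s=2\gamma+(s-\gamma)^2/s\le\sqrt{2m}+1/2$. $\square$

The upper and lower bounds agree for $m=1,2,3,4,6$, and their ratio tends to one as $m\to\infty$.

Note also that the common values cannot be prescribed when $m\ge4$. Take $Z=I_r$ with $r\ge2$, and the forms $|a|^2$, $|b|^2$, ${\rm Re}\,\bar ab$, ${\rm Im}\,\bar ab$ in the first two coordinates. Their inner products with $Z$ are $(1,1,0,0)$, and no vector attains a positive multiple of these values.

## 4 An exact decomposition for every rank

When there are two functions and one of them is a Hermitian form, primality is not needed. The proof adapts the induction on connected separating sets of Yamabe and Yujobô [12], with spheres replaced by null cones. For a Hermitian form $B$ on a complex inner product space $V$, let $N(B)$ be the set of lines in $V$ on which $B$ vanishes.

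**Lemma 4.1** *Suppose that $B$ is nonzero and has trace zero. Then $N(B)$ is a circle if $\dim V=2$, and is simply connected if $\dim V\ge3$. Moreover, $B$ takes both signs in every neighborhood of a null vector.*

**Proof.** Let $a,b\ge1$ be the numbers of positive and negative eigenvalues, and let $c$ be the nullity. We may assume $a\ge b$. If $c=0$, then $N(B)$ is an $S^{2a-1}$-bundle over $\mathbf{CP}^{b-1}$. This is a circle for $a=1$ and is simply connected for $a\ge2$. If $c\ge1$, then $N(B)$ is the quotient of the simply connected join $(S^{2a-1}\times S^{2b-1})*S^{2c-1}$ by a free circle action, so it is simply connected.

For the last assertion, let $x$ be a null vector. If $Bx\neq0$, move $x$ in the directions $\pm Bx$. If $Bx=0$, move it along eigenvectors with eigenvalues of either sign. $\square$

**Theorem 4.2** *Suppose that $Z\in\mathcal H^n_+$ has rank $r\ge1$, that $A\in\mathcal H^n$, and that $g:\mathbf C^n\to\mathbf R$ is continuous and phase invariant. Then there is a decomposition $Z=\sum_{j=1}^r z_jz_j^{\rm H}$ such that*

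$$z_j^{\rm H}Az_j=\frac{A\bullet Z}{r}\quad(j=1,\dots,r),\qquad g(z_1)=\cdots=g(z_r).$$

**Proof.** Assume $r\ge2$, and write $Z=FF^{\rm H}$ with $F\in\mathbf C^{n\times r}$. The matrix $A_0=F^{\rm H}AF-(A\bullet Z/r)I$ has trace zero. For a line $\ell$ spanned by a unit vector $x$, set $f(\ell)=g(Fx)$. We need $r$ mutually orthogonal lines in $N(A_0)$ on which $f$ is constant. By uniform approximation and compactness, we may assume that $f$ is a real polynomial in the real and imaginary parts of the entries of $xx^{\rm H}$.

All sets and paths below are semialgebraic. Such sets are triangulable and have finitely many components, and any two points in a component are joined by a semialgebraic path [5].

For $j=1,\dots,r-1$ we construct the following data, where the lines and forms depend continuously on $\tau\in[0,1]$:

(i) mutually orthogonal lines $\ell_1(\tau),\dots,\ell_j(\tau)\in N(A_0)$, on which $f$ has a common value $t(\tau)$;

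(ii) a trace zero form $B_\tau$ on their orthogonal complement $V_\tau$, with $N(B_\tau)\subset N(A_0)$;

(iii) closed sets $P,Q$ covering $Y=\{(\tau,\ell):\ell\in N(B_\tau)\}$, such that $Y_0\subset P$, $Y_1\subset Q$, and $f(\ell)=t(\tau)$ on $P\cap Q$.

Here $Y_\tau$ is the fiber of $Y$ over $\tau$. These data for $j=r-1$ finish the proof. Indeed, $V_\tau$ is then a line and $B_\tau=0$, so $Y$ is an interval. Hence $P\cap Q\ne\emptyset$, which supplies the last line.

For $j=1$, take $B=A_0$, or any nonzero trace zero form if $A_0=0$. Let $\ell_1(\tau)$ be a path in $N(B)$ from a minimizer of $f|_{N(B)}$ to a maximizer. Let $B_\tau$ be the restriction of $B$ to $V_\tau$, and put $P=\{f(\ell)\ge t(\tau)\}$ and $Q=\{f(\ell)\le t(\tau)\}$.

Now suppose that the data are given for some $j\le r-2$. We first arrange that $B_\tau\ne0$ for all $\tau$. Consider the pairs $(\tau,B')$, where $B'$ is a trace zero form on $V_\tau$ of Frobenius norm one and $B_\tau=\|B_\tau\|B'$. They form a compact set whose fiber over each $\tau$ is a point or a sphere of dimension at least two. This set is connected, so it contains a path from $\tau=0$ to $\tau=1$. Pull the data back along this path, replace $B_\tau$ by $B'$, and restrict $P$ and $Q$. Since $N(B')\subset N(B_\tau)$, properties (i)–(iii) persist.

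Attach to $Y$ a cone over $Y_0$ with apex $\alpha$ and a cone over $Y_1$ with apex $\beta$. Call the result $\widehat Y$. The parameter $\tau$ extends along the cones to a map $\pi:\widehat Y\to[-1,2]$. By Lemma 4.1, its fibers are connected. It is also an open map, because a change of sign of $B_\tau$ near a null vector persists for nearby parameters.

We have $H_1(\widehat Y;\mathbf Z/2)=0$. If $\dim V_\tau\ge3$, this follows from the Vietoris–Begle theorem [10], since all fibers of $\pi$ are simply connected polyhedra. If $\dim V_\tau=2$, then $Y$ is a circle bundle over an interval and $\widehat Y$ is a two-sphere.

By (iii), the set $P\cap Q$ separates $\alpha$ from $\beta$. For disjoint closed sets $C',C''\subset\widehat Y$, the Mayer–Vietoris sequence with $\mathbf Z/2$ coefficients shows that

$$H_0\big(\widehat Y\setminus(C'\cup C'')\big)\longrightarrow H_0(\widehat Y\setminus C')\oplus H_0(\widehat Y\setminus C'')$$

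is injective. So if their union separates $\alpha$ from $\beta$, then one of them does. It follows that some component $K$ of $P\cap Q$ separates $\alpha$ from $\beta$.

Write $\pi(K)=[a,b]$, and let $U$ be the component of $\widehat Y\setminus K$ containing $\alpha$. The closed sets $P'=U\cup K$ and $Q'=\widehat Y\setminus U$ cover $\widehat Y$ and intersect in $K$. The connected sets $\pi^{-1}[-1,a)$ and $\pi^{-1}(b,2]$ lie in $P'$ and $Q'$, respectively. Since $\pi$ is open, taking closures gives $Y_a\subset P'$ and $Y_b\subset Q'$.

Choose a path $s\mapsto(\tau(s),\ell(s))$ in $K$ with $\tau(0)=a$ and $\tau(1)=b$. Add $\ell(s)$ to the lines $\ell_1(\tau(s)),\dots,\ell_j(\tau(s))$. Restrict $B_{\tau(s)}$ to the new orthogonal complement. The restriction has trace zero, since $\ell(s)$ is a null line, and its null lines belong to $N(B_{\tau(s)})$. Pulling back $P'$ and $Q'$ under $(s,\ell)\mapsto(\tau(s),\ell)$ gives (i)–(iii) for $j+1$. $\square$

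Taking $g(z)=z^{\rm H}Bz$ recovers (1) for every $r$. Taking $A=I$ shows that $Z$ has a decomposition whose $r$ vectors have equal Euclidean norms and also equal values of any other given norm on $\mathbf C^n$.

## 5 A consequence for complex quadratic programming

Consider the problem

$$\text{(QCQP)}\qquad \max\ x^{\rm H}Cx\quad\text{s.t.}\quad x^{\rm H}A_kx\le b_k,\quad k=1,\dots,m,$$

where $A_1,\dots,A_m\succeq0$. Its SDP relaxation has the constraints $Z\succeq0$ and $A_k\bullet Z\le b_k$. Corollary 2.2 turns a feasible $Z$ into a short list of feasible points that serves all objectives at once.

**Proposition 5.1** *Let $Z$ be feasible for the relaxation, let $p\ge{\rm rank}\,Z$ be a prime, and put $d=\lfloor(m-1)/2\rfloor$. There are feasible points $x_1,\dots,x_p$ of (QCQP), with identical constraint values, such that for every $C\in\mathcal H^n$,*

$$\max_j\,x_j^{\rm H}Cx_j\ge C\bullet Z-\|Z^{1/2}CZ^{1/2}\|_{(d)}.$$

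**Proof.** Put $x_j=\sqrt p\,z_j$ in Corollary 2.2. Then $x_j^{\rm H}A_kx_j=A_k\bullet(Z-R)\le b_k$, because $A_k\bullet R\ge0$. The mean of the numbers $x_j^{\rm H}Cx_j$ is $C\bullet Z-C\bullet R$, and the estimate in the proof of Corollary 2.2 applies to $C$ as well. $\square$

## References

[1] W. Ai, Y. Huang and S. Zhang. New results on Hermitian matrix rank-one decomposition. *Mathematical Programming*, 128: 253–283, 2011.

[2] R.C. Baker, G. Harman and J. Pintz. The difference between consecutive primes, II. *Proceedings of the London Mathematical Society*, 83: 532–562, 2001.

[3] S. Basu and B. Kundu. The index of certain Stiefel manifolds. arXiv:2103.02500, 2021.

[4] S. Basu and B. Kundu. The index of equidimensional flag manifolds. arXiv:2207.13302, 2022.

[5] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[6] T. Damm and H. Faßbender. Simultaneous hollowisation, joint numerical range, and stabilization by noise. arXiv:1910.08813, 2020.

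[7] E. Fadell and S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory and Dynamical Systems*, 8*: 73–85, 1988.

[8] C. He, B. Jiang and X. Zhu. Quaternion matrix decomposition and its theoretical implications. arXiv:2109.05405, 2021.

[9] Y. Huang and S. Zhang. Complex matrix decomposition and quadratic programming. *Mathematics of Operations Research*, 32: 758–768, 2007.

[10] E.H. Spanier. *Algebraic Topology.* McGraw-Hill, 1966.

[11] J.F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Mathematics of Operations Research*, 28: 246–267, 2003.

[12] H. Yamabe and Z. Yujobô. On the continuous function defined on a sphere. *Osaka Mathematical Journal*, 2: 19–22, 1950.
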